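# How Many Hyper-Edges Does It Take to Evaluate All Discounts? Tight Bounds for Arbitrary Purchase Probability Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a company knows the probability $p_u(c)$ that each of $n$ users buys its product at discount $c$, and evaluates discount plans on a sample of random hyper-edges (reverse reachable sets). How many hyper-edges are needed to estimate the spread of all plans within budget $B$ to error $\epsilon n$, with confidence $1-\delta$? Yang, Mao, Pei and He proved that $O((n+\ln\frac1\delta)/\epsilon^2)$ suffice and noted that this may be loose. We determine the answer up to an absolute constant factor for all continuous curves with $p_u(0)=0$ and $p_u(1)=1$, all $B\ge1$, all sufficiently small $\epsilon$ and all $\delta\le1/5$. In the worst case over networks it is $\Theta((W+\ln\frac1\delta)/\epsilon^2)$, where

$$W=\min_{\lambda\ge0}\Big\{\lambda B+\sum_u\max_c\;p_u(c)\,e^{-\lambda c/p_u(c)}\Big\}.$$

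The lower bound holds for every estimator that learns the propagation probabilities only from hyper-edges, under both the Independent Cascade and the Linear Threshold model. The same construction shows that the union bound over seed sets is optimal for uniform estimation under every downward-closed constraint that allows all single seeds. When $W$ keeps growing with the budget, it also governs the sample size of constant-factor maximization on Independent Cascade networks whose optimal spread is promised to be well above $W$.

## 1 Introduction

Scalable influence maximization relies on polling [2, 14]. One samples random hyper-edges and then optimizes on the sample instead of on the network. The sample must be large enough that no feasible solution looks much better than it really is.

Consider a company that offers discounts instead of free products. Each user accepts with a probability given by a personal curve, and the discounts must fit a budget. This is the continuous influence maximization problem (CIM) of Yang et al. [16], who allow curves of any shape. The feasible plans form a continuum, so they cannot be counted. Yang et al. instead apply a union bound to all $2^n$ seed sets (their Theorem 11), or to all sets of at most $N$ users when only $N$ offers are allowed (their Corollary 11.1). They remark that both bounds may be loose.

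Neither bound uses the curves. Yet the curves should matter, since they decide how many different seed sets a budget can buy. Given the curves and the budget, how far can the sample size be reduced? We make four contributions.

First, we define the *width* $W$ of a CIM instance. It is the value of a convex program in at most two variables and does not depend on the network. We prove that $(W+\ln\frac2\delta)/(2\epsilon^2)$ hyper-edges suffice to estimate all plans to error $\epsilon n$, under every triggering model.

Second, and mainly, we prove a matching lower bound for every choice of curves and every $B\ge1$, when $\epsilon$ is below an absolute constant and $\delta\le1/5$. The curves may all be different and need not be concave or Lipschitz. For each choice we build acyclic networks on the same $n$ users on which no estimator can save more than a constant factor. The estimator may know the graph, but learns the propagation probabilities only from the sample. The result also covers discount pools and limits on the number of offers.

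Third, we apply the construction to discrete influence maximization. For every downward-closed family $\mathcal F$ of seed sets that contains the singletons, the sample size for uniform estimation is $\Theta((\ln|\mathcal F|+\ln\frac1\delta)/\epsilon^2)$, in the same range of $\epsilon$ and $\delta$. Only the number of feasible sets matters, whatever their structure.

Last, we consider algorithms that only have to output one good plan. Suppose that multiplying the budget by a large constant multiplies $W$ by a large constant. Then, for $W\ll\sigma\ll n$, a constant-factor approximation on Independent Cascade networks with optimum at least $\sigma$ takes $\Theta(Wn/\sigma)$ hyper-edges. We show by example that the growth condition cannot simply be dropped.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 introduces the width. Section 5 gives the tight bound, Section 6 treats families of seed sets, and Section 7 treats maximization. Section 8 concludes. Proofs are collected in the Appendix.

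## 2 Related Work

Kempe et al. [6] formulated influence maximization and the triggering models. Borgs et al. [2] introduced polling. Tang et al. [14] refined it, with a sample size proportional to $\ln\binom nk$ for $k$ seeds. Seddighin [10] and Zhang [17] recently removed the factor $k$ from the running time. Sadeh et al. [9] and Spaeh et al. [12] bounded the number of complete simulations needed, which are a different kind of sample. These works concern a cardinality constraint.

Yang et al. [16] is the closest work. We use their observation that the empirical spread of a plan is an average of empirical spreads of seed sets. Later analyses count discretized plans. Chen, Wu and Yu [4] apply a union bound to a lattice, and Chen, Zhang and Zhao [5] apply it to a net of the feasible region. These upper bounds depend on the dimension, the step size or Lipschitz constants. We know of no published lower bound that depends on the curves.

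Littlestone [7] showed that disjunctions of $k$ out of $n$ variables have VC dimension of order $k\ln(en/k)$. His construction divides the variables into $k$ equal groups, which relies on the symmetry of the constraint. Our networks replace these groups by random overlapping intervals of all scales, so no symmetry is needed.

We borrow three further ideas. The upper bound is a PAC-Bayesian argument in the sense of McAllester [8], and our contribution there is the choice of prior. Measuring a set family by its maximum weight under random weights goes back to Talagrand [13] and to Barvinok and Samorodnitsky [1], and Lemma 3 adapts an induction from [1]. Comparing a hidden parameter with a second draw from its posterior is a standard device in Bayesian lower bounds.

## 3 Problem Definition

Let $V$ be a set of $n\ge2$ users. In a *triggering model*, each user independently selects a random set of incoming edges to be live. The spread $I(S)$ is the expected number of users reachable from $S$ along live edges. In the Independent Cascade (IC) model, edges are live independently. In the Linear Threshold (LT) model, each user selects at most one incoming edge, with probability equal to its weight [6]. A *network* is a graph on $V$ together with these distributions.

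A *random hyper-edge* is the set of users that reach a uniformly random *root* in a fresh live-edge graph. It meets $S$ with probability $I(S)/n$.

Each user has a continuous nondecreasing curve $p_u:[0,1]\to[0,1]$ with $p_u(0)=0$ and $p_u(1)=1$. Under a *configuration* $C=(c_u)_{u\in V}$, each user $u$ becomes a seed independently with probability $p_u(c_u)$. The expected spread is denoted by $UI(C)$.

Fix a budget $B\ge1$, an integer $N\ge1$, and a closed pool $D\subseteq[0,1]$ that contains $0$ and $1$. The *CIM feasible set* is

$$\mathcal C=\Big\{C\in D^V:\ \sum_uc_u\le B,\ \ |\{u:c_u>0\}|\le N\Big\}.\tag{1}$$

The basic problem has $D=[0,1]$ and $N=n$. A finite $D$ gives the pool setting of [16], and $N<n$ gives its regularization.

Our lower bounds apply more widely. Call a compact set $\mathcal C\subseteq[0,1]^V$ *hereditary* if it contains every unit vector and is closed under changing coordinates to zero. The set (1) is hereditary. We write $OPT=\max_{C\in\mathcal C}UI(C)$ and $K=\max_{C\in\mathcal C}\sum_up_u(c_u)$.

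For a sample $H$ of $m$ independent hyper-edges, let $\deg_H(S)$ be the number that meet $S$, and let

$$f_H(C)=\sum_{h\in H}\Big[1-\prod_{u\in h}(1-p_u(c_u))\Big].$$

This is the mean of $\deg_H(S)$ over the random seed set of $C$. The estimate of $UI(C)$ used in [16] is $nf_H(C)/m$.

A *polling algorithm* receives the curves, the feasible set, the graph without its propagation probabilities, and $m$ hyper-edges with their roots. It may use randomness and unlimited computation. For a class of networks on $V$, let $m^*(\epsilon,\delta)$ be the least $m$ for which some polling algorithm outputs a function $F$ with

$$\Pr\big\{|F(C)-UI(C)|\le\epsilon n\ \text{ for all }C\in\mathcal C\big\}\ge1-\delta\tag{2}$$

on every network in the class.

| Notation | Description |
|---|---|
| $B,\ N,\ D$ | Budget, maximum number of offers, discount pool |
| $K$ | Largest expected number of seeds |
| $m^*(\epsilon,\delta)$ | Optimal sample size for uniform estimation (Eq. 2) |
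| $W=W(B,N)$ | Width (Eq. 3) |
| $\omega_t,\ \omega=\omega_1$ | Random optimum (Eq. 4) |

Table 1: Main notation.

## 4 The Width of an Instance

This section defines two quantities. The first drives the upper bound, the second drives the lower bound, and for CIM they agree up to constants.

### 4.1 A Formula

For $\lambda,\mu\ge0$, put

$$\phi_u(\lambda,\mu)=\max_{c\in D}\;p_u(c)\exp\Big(-\frac{\lambda c+\mu}{p_u(c)}\Big),$$

where the expression is $0$ if $p_u(c)=0$. Note that $\phi_u>0$, because $p_u(1)=1$. The *width* is

$$W=W(B,N)=\min_{\lambda,\mu\ge0}\Big\{\lambda B+\mu N+\sum_u\phi_u(\lambda,\mu)\Big\}.\tag{3}$$

The objective is convex. Since $\phi_u(\lambda,\mu)\ge\phi_u(\lambda,0)-\mu$, the choice $\mu=0$ is optimal when $N\ge n$. This gives the formula in the abstract.

### 4.2 The Random Optimum

Give each user an exponential value $X_u$ of mean $1$. For $t\ge1$, let $\xi_u$ equal $1$ with probability $1/t$ and $0$ otherwise. All these variables are independent. For a hereditary set $\mathcal C$, define

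$$\omega_t=\mathbb E\max_{C\in\mathcal C}\sum_u\xi_uX_u\,p_u(c_u),\qquad\omega=\omega_1.\tag{4}$$

Thus $\omega$ is the expected optimum for isolated users with random values, and $\omega_t$ is the same when each user is available with probability $1/t$. The unit vectors give $\omega\ge\mathbb E\max_uX_u=\sum_{j\le n}1/j$. Together with Jensen's inequality, this yields

$$\max\{K,\ \ln n,\ 3/2\}\le\omega\le n,\qquad\omega/t\le\omega_t\le\omega.\tag{5}$$

**Theorem 1** (Width and random optimum). *For the CIM feasible set, $\omega\le2W(B,N)$, and $W(tB,tN)\le40\,t\,\omega_t$ for $1\le t\le n$. In particular, $\omega/2\le W\le40\,\omega$.*

## 5 Sample Size for Estimation

### 5.1 The Upper Bound

A union bound gives all seed sets the same weight. We instead weight $S$ in proportion to $\prod_{u\in S}\phi_u$. The seed distribution of every feasible configuration then has relative entropy at most $W$ with respect to this one distribution.

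**Theorem 2** (Upper bound). *Consider the CIM feasible set, any triggering model, and $\epsilon,\delta\in(0,1)$.*

1. *If $m\ge\frac{W+\ln(2/\delta)}{2\epsilon^2}$, then with probability at least $1-\delta$, all $C\in\mathcal C$ satisfy $|nf_H(C)/m-UI(C)|\le\epsilon n$.*
2. *If $m\ge\frac{4n(W+\ln(2/\delta))}{\epsilon^2\,OPT}$, then the same holds with error $\epsilon\,OPT$.*

### 5.2 The Hard Networks

Fix the curves and a hereditary set $\mathcal C$. The construction has four parameters: a number $t\ge1$, a positive integer $a$, and probabilities $0<r_-<r_+\le1/2$.

**Cells.** Split $V$ into two parts, each of size at least $\lfloor n/2\rfloor\ge n/3$. Restricting the sum in (4) to one of the parts leaves an expectation of at least $\omega_t/2$. Call that part $U$ and the other $A$.

Let $d$ be the smallest number in $\{1,2,4,\dots\}$ with $d\ge\omega/6$. By (5), $d\le\omega$ and $d\le|A|$. We require $ad\le|A|$, and form $d$ disjoint *cells* in $A$, numbered $1,\dots,d$, with $a$ users each. For a power of two $\ell\le d$, the *dyadic intervals* of length $\ell$ are the sets $\{j\ell+1,\dots,(j+1)\ell\}$ with $0\le j<d/\ell$. Any two dyadic intervals are nested or disjoint.

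**Random choices.** Independently for each $u\in U$, do the following.

1. Choose a length $\ell_u$. It equals $\ell$ with probability $2^{-\ell}$ for each $\ell\in\{1,2,4,\dots,d\}$, and is $0$ otherwise. Call $u$ an *influencer* if $\ell_u>0$.
2. If $u$ is an influencer, choose a uniformly random dyadic interval $J_u$ of length $\ell_u$.
3. If $u$ is an influencer, choose a hidden bit $\theta_u$, independently of $J_u$ given $\ell_u$. It equals $1$ with probability $q_u=2^{-\ell_u-4}/t$. Put $r_u=r_+$ if $\theta_u=1$ and $r_u=r_-$ otherwise.

All other users have $\ell_u=\theta_u=0$ and $J_u=\emptyset$.

**Edges.** Order the influencers by nondecreasing length, breaking ties by index. Each user $x$ gets a list $T(x)$ of influencers, kept in this order. For $x$ in cell $i$, it consists of the influencers $u$ with $i\in J_u$.

- In the *IC network*, all other lists are empty. Each $u\in T(x)$ has an edge to $x$ with probability $r_u$.
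- In the *LT network*, the list of an influencer $x$ consists of the later influencers $u$ with $J_u\supseteq J_x$. All remaining lists are empty. If $T(x)=(u_1,u_2,\dots)$, then the edge from $u_j$ to $x$ has weight $r_{u_j}\prod_{i<j}(1-r_{u_i})$.

Both graphs are acyclic, and neither depends on the hidden bits.

**Lemma 1.** *In both networks, a hyper-edge with root $x$ consists of $x$ and a random subset of $T(x)$ that includes each $u$ independently with probability $r_u$. Hence $C$ activates $x$ with probability*

$$1-(1-p_x(c_x))\prod_{u\in T(x)}(1-r_up_u(c_u)).\tag{6}$$

The lengths balance two effects. An influencer of length $\ell$ is tested by at most about $m\ell/d$ hyper-edges, and the prior odds of its bit are about $2^{-\ell}$. The evidence available and the evidence needed are therefore both proportional to $\ell$, so all scales stay hidden up to the same sample size. At the same time, $\ell_u\theta_u$ behaves like the exponential value in (4), which gives the next lemma.

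**Lemma 2.** *There is a configuration $C^\theta\in\mathcal C$, determined by the lengths and bits alone, that gives discounts only to users with $\theta_u=1$ and has the following properties. Put*

$$z_u=p_u(c^\theta_u),\qquad Q=\sum_u\ell_uz_u,\qquad\Gamma=\sum_{u}\sum_{w\ne u}z_uz_w|J_u\cap J_w|.$$

*Then $Q\le d$, $\ \mathbb E\,\Gamma\le\mathbb E\,Q$, and $\mathbb E\,Q\ge c_0\,\omega_t$, where $c_0=10^{-4}$.*

**Theorem 3** (Lower bound). *There are absolute constants $c,\epsilon_0>0$ such that, for all curves, every hereditary set, every $\epsilon\le\epsilon_0$ and every $\delta\le1/5$,*

$$m^*(\epsilon,\delta)\ge c\,\frac{\omega+\ln(1/\delta)}{\epsilon^2}.$$

*This holds both for acyclic IC networks and for acyclic LT networks.*

### 5.3 The Tight Bound

Theorems 1, 2 and 3 together give the main result.

**Theorem 4** (Tight sample size). *For all curves, every CIM feasible set (1), every $\epsilon\le\epsilon_0$ and every $\delta\le1/5$,*

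$$m^*(\epsilon,\delta)=\Theta\Big(\frac{W+\ln(1/\delta)}{\epsilon^2}\Big),$$

*with absolute implied constants. This holds for IC networks, for LT networks, and for all triggering models.*

The width is often easy to evaluate.

**Corollary 4.1** (Three regimes). *Let $D=[0,1]$ and $1\le B\le N\le n$.*

1. *Always $W\le N\ln(en/N)$. If $p_u(B/N)=1$ for all $u$, then $W=\Theta(N\ln(en/N))$.*
2. *Always $W=\Omega(B\ln(en/B))$. If $p_u(c)\le Lc$ for all $u$ and $c$, then $W\le LB\ln(en/B)$.*
3. *Let $N=n$ and $V=\{1,\dots,n\}$. If $p_u(u/(2n))=0$ and $p_u(u/n)=1$ for all $u$, then $W=\Theta(\sqrt{nB})$ and $K=\Theta(\sqrt{nB})$.*

Part 1 shows that the two union bounds of [16] have the best order possible among bounds that ignore the curves. Part 3 describes users whose required discounts are evenly spread, and its answer lies far from both extremes. Parts 2 and 3 also show that the expected number of seeds does not determine the sample size. For fixed $L$, the ratio $W/K$ has order $\ln(en/B)$ in part 2, while it is bounded in part 3.

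**Example 1.** The experiments in [16] use the curves $2c-c^2$, $c$ and $c^2$, so part 2 applies with $L=2$. Take $n=4\cdot10^6$, $B=50$ and $\delta=1/n$. Then $W<1230$, and Theorem 2 asks for fewer than $625/\epsilon^2$ hyper-edges. Theorem 11 of [16] asks for more than $8\cdot10^6/\epsilon^2$. For these curves, limiting the number of offers to any $N\ge B$ changes $W$ by at most a constant factor.

## 6 Families of Seed Sets

In discrete influence maximization, the feasible configurations are the indicator vectors of a family $\mathcal F$ of seed sets. The family may come from knapsack constraints, matroids, conflicts between users, or a mixture of these. The usual analysis takes a union bound over $\mathcal F$. Since the members of $\mathcal F$ overlap heavily, one might expect this to be wasteful for some constraints. The next results show that it loses only a constant factor.

**Lemma 3.** *Every nonempty downward-closed family $\mathcal F$ satisfies $\mathbb E\max_{S\in\mathcal F}\sum_{u\in S}X_u\ge\ln|\mathcal F|$.*

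**Theorem 5** (Optimality of the union bound). *Let $\mathcal F$ be downward closed and contain all singletons. For $\epsilon\le\epsilon_0$, $\delta\le1/5$, and each class of networks in Theorem 4,*

$$m^*(\epsilon,\delta)=\Theta\Big(\frac{\ln|\mathcal F|+\ln(1/\delta)}{\epsilon^2}\Big).$$

As a consequence, the order of Littlestone's bound [7] extends from cardinality constraints to all such families.

**Corollary 5.1** (Disjunctions). *For $\mathcal F$ as in Theorem 5, the class $\{\bigvee_{u\in S}x_u:S\in\mathcal F\}$ has VC dimension $\Theta(\ln|\mathcal F|)$.*

## 7 Sample Size for Maximization

An algorithm that outputs one configuration does not have to estimate all the others. Algorithm 3 of [16] tries to exploit this by validating a candidate on a second sample. We now limit what any such approach can save in the worst case.

Call a polling algorithm *$(\alpha,\sigma)$-good* if it always outputs a feasible configuration $\hat C$, and $UI(\hat C)\ge\alpha\,OPT$ with probability at least $4/5$ on every IC network with $OPT\ge\sigma$.

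The ratio $t\omega_t/\omega$ measures how strongly users compete for the budget. It equals $1$ if everyone can be served, and it is large if unavailable users can be replaced by others.

**Theorem 6** (Maximization). *Let $\mathcal C$ be hereditary, $0<\alpha<1$ and $t\ge2$. Suppose that $t\omega_t\ge10^6\omega/\alpha$ and $5\omega/\alpha\le\sigma\le n/t$. Then every $(\alpha,\sigma)$-good algorithm uses*

$$m\ge\frac{10}{t^2\log_2t}\cdot\frac{\omega n}{\sigma}$$

*hyper-edges.*

If an algorithm stops adaptively and succeeds with probability $9/10$, the same bound divided by $10$ applies to its worst-case expected sample size. To see this, truncate it at ten times that size and use Markov's inequality.

Call a sequence of CIM instances with $n\to\infty$ *unsaturated* if, for every constant $b$, there is a constant $t$ such that $W(tB,tN)\ge b\,W(B,N)$ for all large $n$. For example, when $N=n$ and $B=o(n)$, the instances in part 2 of Corollary 4.1 with fixed $L$, and those in part 3, are unsaturated.

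**Corollary 6.1** (Tight sample size for approximation). *Fix $\alpha\in(0,1)$ and an unsaturated sequence. If $W=o(\sigma)$ and $\sigma=o(n)$, then the least sample size of an $(\alpha,\sigma)$-good algorithm is $\Theta(Wn/\sigma)$. The constants may depend on $\alpha$ and on the sequence.*

**Example 2.** The corollary fails without the growth condition. Let $B=1$, $N=n$ and $D=[0,1]$, and let every curve equal $n^{-1/2}$ on $[1/n,1/2]$. Then $K\ge\sqrt n$, and the choice $\lambda=2\ln n$, $\mu=0$ shows that $W=\Theta(\sqrt n)$.

At most one user can receive a discount above $1/2$. By monotonicity and subadditivity of $I$, either the uniform configuration or one of the $n$ unit vectors has spread at least $OPT/2$. By a Chernoff bound, $O(n\ln n/\sigma)$ hyper-edges estimate these $n+1$ candidates to error $OPT/12$ with probability $4/5$. Choosing the empirically best one is $(1/3,\sigma)$-good.

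## 8 Conclusions

For any purchase curves and any budget $B\ge1$, the width determines how many hyper-edges are needed to estimate all discount configurations accurately on a worst-case network. The estimator of Yang et al. is optimal up to a constant factor once the term $n$ in its sample size is replaced by $W$.

The lower bounds concern methods that learn the propagation probabilities only by polling, and we have not optimized their constants. Two questions remain. For maximization, we determined the order of the sample size only at fixed accuracy and for unsaturated instances, so its dependence on the accuracy for general curves is not settled here. For hereditary sets other than (1) and families of seed sets, Theorem 3 gives a lower bound, but we have no matching upper bound.

## Appendix: Proofs of Theoretical Results

We write $y_+=\max\{y,0\}$. If $X$ is exponential with mean $1$, $p>0$ and $y\ge0$, then

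$$\mathbb E(pX-y)_+=pe^{-y/p},\qquad\mathbb E(pX-y)_+^2=2p^2e^{-y/p}.\tag{7}$$

We also use the following standard facts [3, 15].

- *Hoeffding's lemma.* If $Z\in[0,1]$, then $\mathbb Ee^{\eta(Z-\mathbb EZ)}\le e^{\eta^2/8}$ for all real $\eta$.
- *Change of measure.* For distributions $P,\Pi$ on a finite set and any function $g$, we have $\mathbb E_Pg\le\mathrm{KL}(P\|\Pi)+\ln\mathbb E_\Pi e^g$.
- *Efron–Stein.* If $M$ is a function of independent variables and $M_u$ does not depend on the $u$-th one, then $\operatorname{Var}M\le\sum_u\mathbb E(M-M_u)^2$.
- *Bretagnolle–Huber.* The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

### Proof of Theorem 1

Let $\lambda,\mu$ attain (3). If $p=p_u(c)>0$ with $c\in D$, then $c>0$, and the definition of $\phi_u$ gives $p\ln(p/\phi_u)\le\lambda c+\mu$. So every feasible $C$ satisfies

$$\sum_up_u(c_u)\ln\frac{p_u(c_u)}{\phi_u}\le\lambda B+\mu N.\tag{8}$$

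Maximizing over $p$ shows that $pX/2-p\ln(p/\phi)\le\phi e^{X/2-1}$. Hence, for all feasible $C$,

$$\tfrac12\sum_uX_up_u(c_u)\le\lambda B+\mu N+\sum_u\phi_ue^{X_u/2-1}.$$

Since $\mathbb Ee^{X/2-1}=2/e<1$, we get $\omega\le2W$.

For the second inequality, the unit vectors and $t\le n$ give $\omega_t\ge1-(1-1/t)^n\ge1/2$. Put $\Lambda=8\omega_t$, and now take $\lambda=\Lambda/B$ and $\mu=\Lambda/N$. For each $u$, fix a discount $c_u$ that attains $\phi_u(\lambda,\mu)$. Define

$$s_u=\frac{c_u}B+\frac1N,\qquad G=\sum_u\big(\xi_uX_up_u(c_u)-\Lambda s_u\big)_+.$$

By (7) and independence, $g:=\mathbb EG=\frac1t\sum_u\phi_u$ and $\operatorname{Var}G\le2g$.

Consider the users whose term in $G$ is positive, and let $s$ be the sum of their sizes $s_u$. Start with each in a separate group, and keep merging two groups whenever their total size is at most $1$. At the end, at most one group has size at most $1/2$, so there are at most $2s+1$ groups. Each group is a single user or has size at most $1$. In both cases, offering $c_u$ to its members is feasible.

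Let $M$ be the random maximum in (4). The grouping shows that $G\le(2s+1)M-\Lambda s$. By Markov's inequality, $M\le4\omega_t=\Lambda/2$ with probability at least $3/4$, and then $G\le4\omega_t$.

If $g>24\omega_t$, then $g>12$, and Chebyshev's inequality gives

$$\Pr\{G\le4\omega_t\}\le\Pr\{G\le g/2\}\le8/g<3/4,$$

a contradiction. Therefore $W(tB,tN)\le2t\Lambda+tg\le40t\omega_t$. ∎

### Proof of Theorem 2

Let $\lambda,\mu$ attain (3). Let $\Pi$ include each user $u$ independently with probability $\phi_u/(1+\phi_u)$, and let $P_C$ be the seed distribution of $C$. Writing $p_u$ for $p_u(c_u)$ and using (8),

$$\mathrm{KL}(P_C\|\Pi)=\sum_u\Big[p_u\ln\frac{p_u}{\phi_u}+(1-p_u)\ln(1-p_u)+\ln(1+\phi_u)\Big]\le W.$$

Put $Z(S)=\deg_H(S)-mI(S)/n$ and fix a real $\eta$. Suppose that $\mathbb E_He^{\eta Z(S)}\le e^{\psi(S)}$ for every $S$. By Markov's inequality, with probability at least $1-\delta/2$,

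$$\mathbb E_{S\sim\Pi}\,e^{\eta Z(S)-\psi(S)}\le2/\delta.$$

On this event, change of measure gives, for all feasible $C$ at once,

$$\eta\Big(f_H(C)-\frac mnUI(C)\Big)\le\mathbb E_{S\sim P_C}\psi(S)+W+\ln\frac2\delta.\tag{9}$$

For part 1, Hoeffding's lemma allows $\psi(S)=m\eta^2/8$. Use $\eta=4\epsilon$ and $\eta=-4\epsilon$. The right side of (9) is at most $4m\epsilon^2$, which gives the claim.

For part 2, note that $\deg_H(S)$ is binomial and that $e^\eta-1-\eta\le\eta^2$ for $|\eta|\le1$. So we may take $\psi(S)=m\eta^2I(S)/n$. Use $\eta=\pm\epsilon/2$. The right side of (9) is at most $m\epsilon^2OPT/(2n)$, which gives the claim. ∎

### Proof of Lemma 1

In the IC network, influencers have no incoming edges, so the claim is immediate.

In the LT network, the weights into each user sum to less than $1$. Let $T(x)=(u_1,u_2,\dots)$. The intervals of these users share a cell and have nondecreasing lengths, so they form an increasing chain. It follows that $T(u_j)=(u_{j+1},u_{j+2},\dots)$.

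The backward live path from $x$ can therefore be generated by scanning $T(x)$ with independent coins of biases $r_{u_j}$. The path moves to the first success, then to the next success, and so on. It visits exactly the successes.

Finally, $x$ is activated exactly when its hyper-edge contains a seed, which gives (6). ∎

### Proof of Lemma 2

Put $Y_u=\ell_u\theta_u$ and $M=\max_{C\in\mathcal C}\sum_{u\in U}Y_up_u(c_u)$. For $u\in U$ and $\ell\in\{1,2,4,\dots,d\}$, we have $\Pr\{Y_u=\ell\}=4^{-\ell}/(16t)$.

*Step 1: the mean of $M$.* Let $Z_u$ be the smallest $\ell\in\{1,2,4,\dots,d\}$ with $X_u\le12\ell$, or $d$ if there is none. Since $12d\ge2\omega$,

$$X_u\le12Z_u+(X_u-2\omega)_+.$$

By (5) and (7),

$$\mathbb E\sum_u\xi_u(X_u-2\omega)_+=\frac{ne^{-2\omega}}t\le\frac{e^{-\omega}}t\le\frac\omega{4t}\le\frac{\omega_t}4.$$

The choice of $U$ now gives $\mathbb E\max_C\sum_{u\in U}\xi_uZ_up_u(c_u)\ge\omega_t/48$.

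For $\ell\ge2$ we have $\Pr\{Z_u=\ell\}\le e^{-6\ell}$. So $\Pr\{Z_u=\ell\}\le4^{1-\ell}$ for all $\ell\ge1$, and

$$\Pr\{\xi_uZ_u=\ell\}\le64\Pr\{Y_u=\ell\}.$$

Thus $Y_u$ stochastically dominates $\zeta_u\xi_uZ_u$, where the $\zeta_u$ are fresh independent Bernoulli variables of mean $1/64$. Jensen's inequality over the $\zeta_u$ gives $\mathbb EM\ge\omega_t/3072$.

*Step 2: the variance of $M$.* Fix a maximizer $C^*$ as a function of $Y$. Let $M_u$ be the maximum after $Y_u$ is replaced by $0$. Then $0\le M-M_u\le Y_up_u(c^*_u)\le d$, so $\sum_u(M-M_u)^2\le dM$. By Efron–Stein,

$$\mathbb EM^2\le(\mathbb EM)^2+d\,\mathbb EM.$$

*Step 3: the configuration.* Start from $C^*$ and withdraw all offers to users with $\theta_u=0$. If $M\le d$, stop. Otherwise, if some term $Y_up_u(c^*_u)$ is at least $d/2$, keep only that offer. If there is no such term, withdraw offers one at a time until the sum is at most $d$.

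The result $C^\theta$ is feasible because $\mathcal C$ is hereditary, and

$$d\ge Q\ge\min\{M,d/2\}\ge\frac M{1+2M/d}.$$

By the Cauchy–Schwarz inequality and Step 2,

$$\mathbb EQ\ge\frac{(\mathbb EM)^2}{\mathbb E[M+2M^2/d]}\ge\frac{\mathbb EM}{3+2\,\mathbb EM/d}.$$

The last expression increases with $\mathbb EM$. Substituting $\omega_t/3072$ and using $\omega_t\le6d$ gives $\mathbb EQ\ge\omega_t/9228\ge c_0\omega_t$.

Given the lengths and bits, the $z_u$ are fixed and the intervals are independent and uniform. So $|J_u\cap J_w|$ has conditional mean $\ell_u\ell_w/d$ for $u\ne w$. The conditional mean of $\Gamma$ is therefore at most $Q^2/d\le Q$. ∎

### Proof of Theorem 3

We prove the two terms separately, starting with $\omega/\epsilon^2$.

Put $\delta_0=c_0/16$. Take an estimator with failure probability at most $1/5$, run it on a constant number of independent samples, and output the pointwise median. This reduces the failure probability to $\delta_0$. It therefore suffices to treat $\delta=\delta_0$.

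Let $\epsilon_0=c_0/400$ and $\gamma=100\epsilon/c_0\le1/4$. Use either network of Section 5.2 with

$$t=1,\qquad a=\lfloor|A|/d\rfloor,\qquad r_-=\tfrac14,\qquad r_+=\tfrac14+\gamma.$$

Then $ad\ge n/6$, and $\mathbb EQ\ge c_0d$ by Lemma 2. Suppose that an estimator satisfies (2) with $m\le d/(64\gamma^2)$.

*Step 1: the posterior.* Let $\mathcal O$ consist of the lengths, the intervals, the roots, the hyper-edges and the estimator's coins. The output $F$ is a function of $\mathcal O$.

Let $n_u$ be the number of sampled roots $x$ with $u\in T(x)$. By Lemma 1, the hyper-edges reveal exactly $n_u$ independent Bernoulli$(r_u)$ outcomes for each influencer $u$. Let $L_u$ be the likelihood ratio of these outcomes under $r_+$ against $r_-$. The prior and the likelihood both factor over users, so

$$\pi_u:=\Pr\{\theta_u=1\mid\mathcal O\}=\frac{q_uL_u}{q_uL_u+1-q_u}\le2q_uL_u.\tag{10}$$

Draw $\theta'$ from the conditional law of $\theta$ given $\mathcal O$, conditionally independently of $\theta$. Then $(\mathcal O,\theta')$ has the same law as $(\mathcal O,\theta)$. Write $UI_\theta$ and $UI_{\theta'}$ for the spreads in the two resulting networks. With probability at least $1-2\delta_0$, the function $F$ is uniformly accurate for both, and then

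$$UI_\theta(C^\theta)-UI_{\theta'}(C^\theta)\le2\epsilon n.\tag{11}$$

*Step 2: the second draw usually misses.* Condition on all lengths and on $\theta$, and fix $u$ with $\theta_u=1$. For each $x$, we have $\Pr\{u\in T(x)\}\le\ell_u/d$, because $J_u$ must contain a cell that is determined independently of it. By Markov's inequality, with probability at least $7/8$,

$$n_u\le\frac{8m\ell_u}d\le\frac{\ell_u}{8\gamma^2}.$$

Given also the intervals and the roots, the mean of $L_u$ is

$$\Big(\frac{r_+^2}{r_-}+\frac{(1-r_+)^2}{1-r_-}\Big)^{n_u}=\Big(1+\frac{16\gamma^2}3\Big)^{n_u}\le2^{8\gamma^2n_u}.$$

Together with (10), this gives

$$\Pr\{\theta'_u=1\mid\text{lengths},\theta\}\le\tfrac18+2q_u2^{\ell_u}=\tfrac14.\tag{12}$$

*Step 3: the two networks differ.* All users with $z_u>0$ have $\theta_u=1$. By (6), under $C^\theta$ every user is at least as likely to be activated with $\theta$ as with $\theta'$. Hence the left side of (11) is at least the contribution of the cells, which is

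$$\Delta=a\sum_{i=1}^d\Big[\prod_{u:\,i\in J_u}\big(1-r_+z_u+\gamma z_u(1-\theta'_u)\big)-\prod_{u:\,i\in J_u}(1-r_+z_u)\Big].$$

All factors lie in $[0,1]$, so $\Delta\le a\gamma Q\le a\gamma d$. With (11), we get

$$\mathbb E\Delta\le2\epsilon n+2\delta_0a\gamma d=2\epsilon n+\frac{c_0a\gamma d}8.\tag{13}$$

For a lower bound, expand the first product and keep the terms that use exactly one factor $\gamma z_u(1-\theta'_u)$. With $u$ and $w$ ranging over the users whose intervals contain $i$, the $i$-th bracket is at least

$$\gamma\sum_uz_u(1-\theta'_u)\prod_{w\ne u}(1-r_+z_w)\ \ge\ \gamma\sum_uz_u\Big(1-\theta'_u-\frac12\sum_{w\ne u}z_w\Big).$$

Summing over $i$ gives

$$\Delta\ge a\gamma\Big(Q-\sum_u\ell_uz_u\theta'_u-\frac\Gamma2\Big).$$

The $z_u$ depend only on the lengths and $\theta$. So (12) and Lemma 2 yield $\mathbb E\Delta\ge a\gamma\,\mathbb EQ/4\ge c_0a\gamma d/4$. Comparing with (13),

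$$2\epsilon n\ge\frac{c_0\gamma\,ad}8\ge\frac{100}{48}\,\epsilon n,$$

which is false. Hence $m>d/(64\gamma^2)=\Omega(\omega/\epsilon^2)$.

*Step 4: the confidence term.* Take a star whose center has an edge to every other user with probability $r$. It is both an IC network and an LT network. Let $r$ be either $1/2+5\epsilon$ or $1/2$.

Giving the center a free product yields spreads that differ by $5\epsilon(n-1)>2\epsilon n$. An estimator satisfying (2) therefore distinguishes the two cases, with both error probabilities at most $\delta$. One hyper-edge with its root contributes relative entropy at most $100\epsilon^2$. By Bretagnolle–Huber, $2\delta\ge\frac12e^{-100m\epsilon^2}$. For $\delta\le1/5$, this gives $m=\Omega(\ln(1/\delta)/\epsilon^2)$. ∎

### Proof of Lemma 3

Write $\omega(\mathcal F)$ for the expectation, and use induction on the size of the ground set. The claim is trivial for an empty ground set. Otherwise, fix an element $v$ and put

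$$\mathcal F_0=\{S\in\mathcal F:v\notin S\},\qquad\mathcal F_1=\{S\setminus\{v\}:v\in S\in\mathcal F\}.$$

Both families are downward closed, and $\mathcal F_1\subseteq\mathcal F_0$. If $\mathcal F_1$ is empty, the induction hypothesis applies directly. If not, Jensen's inequality over the other weights, the induction hypothesis and (7) give

$$\omega(\mathcal F)\ge\mathbb E\max\{\ln|\mathcal F_0|,\ X_v+\ln|\mathcal F_1|\}=\ln|\mathcal F_0|+\frac{|\mathcal F_1|}{|\mathcal F_0|}\ge\ln|\mathcal F|.\qquad∎$$

### Proof of Corollary 4.1

Suppose that every set of at most $j$ users can be turned into sure seeds by a feasible configuration. There are at least $\max\{2^j,(n/j)^j\}$ such sets. By Lemma 3 and Theorem 1, $W=\Omega(j\ln(en/j))$. Taking $j=N$ and $j=\lfloor B\rfloor$ gives the lower bounds in parts 1 and 2.

For the upper bound in part 1, take $\lambda=0$ and $\mu=\ln(n/N)$, so that $\phi_u\le N/n$. For part 2, take $\mu=0$ and $\lambda=L\ln(n/B)$, so that $\phi_u\le B/n$, and note that $L\ge1$.

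In part 3, $\phi_u(\lambda,0)\le e^{-\lambda u/(2n)}$. Hence

$$W\le\min_{\lambda>0}\{\lambda B+2n/\lambda\}=2\sqrt{2nB}.$$

The first $j=\lfloor\sqrt{nB}\rfloor$ users can be made sure seeds at total cost $j(j+1)/(2n)\le B$. So $j\le K\le\omega\le2W$. ∎

### Proofs of Theorem 5 and Corollary 5.1

Hoeffding's inequality and a union bound show that $\ln(2|\mathcal F|/\delta)/(2\epsilon^2)$ hyper-edges suffice. The indicator vectors of $\mathcal F$ form a hereditary set, so Theorem 3 and Lemma 3 give the lower bound.

Let $v$ be the VC dimension, so that $1\le v\le\log_2|\mathcal F|$. For any distribution, $O(v/\epsilon^2)$ samples estimate the means of all functions in a Boolean class of VC dimension $v$ to error $\epsilon$, with probability $4/5$ [11, Theorem 6.8]. A hyper-edge meets $S$ exactly when its indicator vector satisfies $\bigvee_{u\in S}x_u$. Hence $m^*(\epsilon_0,1/5)=O(v)$, and Theorem 5 gives $v=\Omega(\ln|\mathcal F|)$. ∎

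### Proof of Theorem 6

Use the IC network of Section 5.2 with the given $t$ and with

$$r_+=\frac12,\qquad r_-=\frac1{2t},\qquad a=\Big\lceil\frac{8\sigma}{c_0\omega_t}\Big\rceil.$$

Since $\sigma\ge\omega\ge\omega_t$ and $t\omega_t\ge10^6\omega$,

$$a\le\frac{16\sigma}{c_0\omega_t}\le\frac{\sigma t}{5\omega}.\tag{14}$$

In particular $ad\le\sigma t/5\le|A|$, as the construction requires. Put $R=c_0a\omega_t/8\ge\sigma$. The hypotheses give

$$\omega\le\frac{\alpha R}5,\qquad\frac{2a\omega}t\le\frac{\alpha R}5.\tag{15}$$

*Step 1: what a good algorithm must obtain.* Applying inclusion–exclusion to (6) in each cell gives $UI(C^\theta)\ge a(Q/2-\Gamma/8)$. By Lemma 2, $\mathbb E\,OPT\ge a\,\mathbb EQ/4\ge2R$. Networks with $OPT<\sigma$ contribute at most $\sigma\le R$ to this expectation. So the output of an $(\alpha,\sigma)$-good algorithm satisfies

$$\mathbb E\,UI(\hat C)\ge\tfrac45\,\alpha R.\tag{16}$$

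*Step 2: what the sample reveals.* Call a dyadic interval $J$ *heavy* if its cells contain more than $|J|/(2\log_2t)$ sampled roots, counted with multiplicity. Maximal heavy intervals are disjoint, and the expected number of roots in cells is $mad/n$. The expected number of users in the cells of heavy intervals is therefore at most $2ma^2d\log_2t/n$.

Define $\mathcal O$, $L_u$ and $\pi_u$ as in the proof of Theorem 3, so that (10) holds. Each observed outcome multiplies $L_u$ by at most $t$. If $J_u$ is not heavy, then $L_u\le2^{\ell_u/2}$, and so

$$\ell_u\pi_u\le\frac{\ell_u2^{-\ell_u/2-3}}t\le\frac1t.$$

For such an influencer,

$$\mathbb E[\ell_ur_u\mid\mathcal O]\le\frac{\ell_u}{2t}+\frac{\ell_u\pi_u}2\le\frac{\ell_u+1}{2t}.\tag{17}$$

*Step 3: what any algorithm can obtain.* Every active user falls into at least one of three groups: the seeds, the users in the cells of heavy intervals, and the users activated by an influencer whose interval is not heavy.

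The first group has expected size at most $K\le\omega$, and Step 2 bounds the second. The configuration $\hat C$ and the heavy intervals are functions of $\mathcal O$. By (17), the third group has expected size at most

$$\frac a{2t}\,\mathbb E\max_{C\in\mathcal C}\sum_{u\in U}(\ell_u+1)\,p_u(c_u).$$

For $y\ge1$ we have $\Pr\{\ell_u\ge y\}\le2^{1-y}$, so $\ell_u$ is stochastically dominated by $1+X_u/\ln2$. The last expectation is thus at most $2K+\omega/\ln2\le4\omega$. Altogether,

$$\mathbb E\,UI(\hat C)\le\omega+\frac{2ma^2d\log_2t}n+\frac{2a\omega}t.$$

By (15) and (16), the middle term is at least $2\alpha R/5\ge4a\omega/t$. Using $d\le\omega$ and (14), we conclude that

$$m\ge\frac{2n}{at\log_2t}\ge\frac{10\,\omega n}{\sigma t^2\log_2t}.\qquad∎$$

### Proof of Corollary 6.1

For the upper bound, apply part 2 of Theorem 2 with $\epsilon=(1-\alpha)/2$ and $\delta=1/5$, and output a maximizer of $f_H$. With probability at least $4/5$, its spread is at least $(1-2\epsilon)OPT=\alpha\,OPT$. Since $OPT\ge\sigma$ and $W\ge\omega/2\ge3/4$, this takes $O(Wn/\sigma)$ hyper-edges.

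For the lower bound, choose a constant $t\ge2$ such that $W(tB,tN)\ge8\cdot10^7\,W/\alpha$ for all large $n$. By Theorem 1,

$$t\omega_t\ge2\cdot10^6\,W/\alpha\ge10^6\,\omega/\alpha.$$

For large $n$ we also have $5\omega/\alpha\le10W/\alpha\le\sigma\le n/t$. Theorem 6 and $\omega\ge W/40$ complete the proof. ∎
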